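# Joint learning of mean and variance in natural parameters: sharp rate trade-offs and a coupled semi-definite penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian negative log-likelihood is convex in its natural parameters, the mean divided by the variance and the precision. Allain and Da Veiga (2026) use this fact to learn both jointly, the first in a reproducing kernel Hilbert space (RKHS) and the second as a kernel sum-of-squares (kSoS). We determine how accurate a penalized fit in these parameters can be. We work on a regular grid of $n$ points in dimension $d$, with an $\alpha$-Hölder mean, a $\beta$-Hölder precision, $\alpha\ge\beta$, and fitted variances bounded away from zero. Suppose that the precision is learned with worst-case error of order $\varepsilon$, between its minimax rate and a small constant, and put $N=\varepsilon^{-d/\beta}$. If the penalty is a convex function of the first parameter plus any function of the second, the best worst-case error for the mean is of order $n^{-\alpha/(2\alpha+d)}+\sqrt{N/n}$. Among all jointly convex penalties it is of order $n^{-\alpha/(2\alpha+d)}+N/n$, which an explicit semi-definite penalty attains. Thus additive penalties reach both minimax rates only if $\alpha=\beta$, and convex ones reach both exactly when $\alpha/(2\alpha+d)\le 2\beta/(2\beta+d)$. For ridge penalties, the lower bound survives any data-driven choice of the regularization weight and of the kernel in a large finite list.

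**Keywords:** heteroscedastic regression, kernel sum-of-squares, convex penalties, lower bounds

## 1 Introduction

A regression model used for uncertainty quantification must provide a mean $\mu$ and a variance, or equivalently a precision $f$. These two functions need not have the same regularity. The classical approach estimates the mean first and the variance from the residuals, and its rates are well understood (Hall and Carroll 1989; Wang et al. 2008; Cai et al. 2009). When the mean is the smoother function, each can be learned at its own minimax rate.

A joint fit is attractive because it solves a single problem, and this problem is convex in the natural parameters $(g,f)=(\mu f,f)$. Le et al. (2005) introduced this formulation for kernel methods, and Yu and Bien (2019) used it in sparse linear models. Recently, Allain and Da Veiga (2026) combined it with the kSoS models of Marteau-Ferey et al. (2020). Their representer theorem gives each unknown function its own kernel and regularizer. They motivate it by the statistical shortcomings of sequential fitting, and leave convergence rates for future work.

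Related results do not say what such a joint fit can achieve. Gendre (2008) estimates both functions by model selection, but his Kullback risk only sees the slower of the two rates. For neural networks in other parameterizations, Seitzer et al. (2022) and Wong-Toi et al. (2025) describe poor joint fits, and Sluijterman et al. (2023) recommend separate regularization. Lower bounds for whole families of penalties are known in high-dimensional linear regression, for coordinate-separable penalties (Zhang et al. 2017) and for convex ones (Celentano and Montanari 2022; Tan et al. 2026). They concern one regression vector and do not address a trade-off between two functions.

We identify this trade-off up to constants, in the setting stated in the abstract.

- First, we show that separate regularizers do not yield separate rates. If the penalty is additive and convex in $g$, a rate-optimal precision forces the mean to converge at the slower rate of the precision.
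- Second, we prove a lower bound for every jointly convex penalty, even one designed with the knowledge that the mean is one of two given functions.
- Third, we prove that for ridge penalties the first bound holds with overwhelming probability, simultaneously over all regularization weights and exponentially many kernels. This covers the cross-validated estimator of Allain and Da Veiga (2026).
- Fourth, we construct penalties that match both bounds without logarithmic loss. One of them couples $g$ and $f$ through a positive semi-definite (PSD) matrix and attains both minimax rates whenever any convex penalty does.

These results concern worst-case rates for a single fit in natural parameters. They do not contradict the joint heteroscedastic experiment of Allain and Da Veiga (2026), where the mean has a jump and the variance is a polynomial.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 discusses the kSoS estimator and gives the optimal penalties. Proofs are gathered in Section 6.

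## 2 Joint learning in natural parameters

Let $n$ be a power of $2^d$, and let $x_1,\dots,x_n$ be the centres of the dyadic cubes of volume $1/n$ in $[0,1]^d$. We observe

$$y_i=\mu(x_i)+f(x_i)^{-1/2}\xi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1).$$

Functions are identified with their values on the design, and operations on vectors are coordinatewise. We write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. For $\alpha\ge\beta>0$, consider the Hölder balls

$$\mathcal M=\{\mu:\|\mu\|_{C^\alpha}\le1\},\qquad \mathcal F=\{f:\|f-1\|_{C^\beta}\le 1/2\},$$

where the norms include the supremum norm. Put

$$r_s=n^{-s/(2s+d)},\qquad N_\varepsilon=\varepsilon^{-d/\beta}.$$

The classical minimax rates are $r_\alpha$ for the mean and $r_\beta$ for the precision (Tsybakov 2009; Cai et al. 2009). The number $N_\varepsilon$ counts the parameters needed to describe $f$ with accuracy $\varepsilon$. Observe that $\sqrt{N_\varepsilon/n}\le r_\beta\le\varepsilon$ when $\varepsilon\ge r_\beta$.

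The loss of Allain and Da Veiga (2026, Proposition 4.4), divided by $n$, is

$$\mathcal L_y(g,f)=\Big\langle 1,\ \frac{(fy-g)^2}{f}-\log f\Big\rangle .$$

A *penalized estimator* is a measurable map $y\mapsto(\hat g,\hat f)$ which, for every $y$, minimizes $\mathcal L_y+W$ with a finite value. Here $W:\mathbb R^n\times(0,\infty)^n\to\mathbb R\cup\{+\infty\}$ does not depend on $y$, but may depend on $n$ and on the function classes. The fitted mean is $\hat\mu=\hat g/\hat f$. We call the estimator

- *additive* if $W(g,f)=P(g)+Q(f)$ with $P$ convex and $Q$ arbitrary;
- *convex* if $W$ is jointly convex.

**Assumption 2.1.** *For a fixed $L\ge2$, we have $\hat f_i\le L$ for all $i$ and $y$.*

This is a floor on the fitted variance, and it can be imposed through $Q$ or $W$. For a set $\mathcal M'$ of means, define

$$R_{\rm mean}(\mathcal M')^2=\sup_{\mathcal M'\times\mathcal F}\mathbb E\|\hat\mu-\mu\|^2,\qquad R_{\rm prec}(\mathcal M')^2=\sup_{\mathcal M'\times\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

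We omit the argument when $\mathcal M'=\mathcal M$. All results also hold for the variance in place of the precision. Indeed, $|\hat f_i-f_i|\le\frac32L|1/\hat f_i-1/f_i|$, and the estimators we construct satisfy $\hat f\ge1/4$.

## 3 Sharp trade-offs

Our first theorem needs only one mean function in the additive case, and two in the convex case.

**Theorem 3.1.** *Let $\mu_0,\mu_1$ be continuous on $[0,1]^d$. There is $c>0$, depending only on $\beta,d,L,\mu_0,\mu_1$, such that the following holds for $r_\beta\le\varepsilon\le c$ under Assumption 2.1.*

1. *If $\mu_0\not\equiv0$, every additive estimator with $R_{\rm prec}(\{\mu_0\})\le\varepsilon$ satisfies*
$$R_{\rm mean}(\{\mu_0\})\ge c\sqrt{N_\varepsilon/n}.$$
2. *If $\mu_0\not\equiv\mu_1$, every convex estimator with $R_{\rm prec}(\{\mu_0,\mu_1\})\le\varepsilon$ satisfies*
$$R_{\rm mean}(\{\mu_0,\mu_1\})\ge c\,N_\varepsilon/n.$$

Informally, an additive penalty must let $g=\mu f$ be as rough as $f$, and noise then enters the mean. A convex penalty faces a weaker obstacle. The models $(1+h,1+h)$ and $(-1+h,1-h)$ have constant means, but their midpoint $(h,1)$ has mean $h$.

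The proof, in Sections 6.2 and 6.3, applies the monotonicity of subgradients to two coupled datasets, in which the precision and the local averages of the noise are swapped or rotated into each other. The main difficulty is that $\hat f$ could be correlated with the noise. We control this correlation by a reflection inequality that holds for every penalty.

In practice the penalty is tuned on the data. For a ridge penalty with kernel matrix $\mathbf K$, optimality in $g$ reads $\lambda\hat g=\mathbf K(y-\hat\mu)$. This equation alone suffices for a lower bound, however $\hat f$ is produced.

**Theorem 3.2.** *Let $\mu_0\not\equiv0$ be continuous. There is $c>0$, depending only on $\beta,d,L,\mu_0$, with the following property. Let $r_\beta\le\varepsilon\le c$, and let $\mathbf K_1,\dots,\mathbf K_M$ be deterministic PSD matrices with $\log M\le cN_\varepsilon$. Then there is $f\in\mathcal F$ such that, under $(\mu_0,f)$ and with probability at least $1-e^{-cN_\varepsilon}$, every pair $(\hat g,\hat f)$ with $0<\hat f\le L$ and*

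$$\lambda\hat g=\mathbf K_t(y-\hat g/\hat f)\quad\text{for some }\lambda>0\text{ and }t\le M \tag{1}$$

*satisfies $\|\hat f-f\|>\varepsilon$ or $\|\hat\mu-\mu_0\|>c\sqrt{N_\varepsilon/n}$.*

The proof is in Section 6.4. Our third theorem shows that Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Let $\alpha\ge\beta$. There is $C$, depending only on $\alpha,\beta,d$, such that for $n\ge C$ and $r_\beta\le\varepsilon\le1$ there exist two estimators with $1/4\le\hat f\le2$ and $R_{\rm prec}\le C\varepsilon$:*

1. *one is both additive and convex, with $R_{\rm mean}\le C\big(r_\alpha+\sqrt{N_\varepsilon/n}\big)$;*
2. *the other is convex, with $R_{\rm mean}\le C\big(r_\alpha+N_\varepsilon/n\big)$.*

The penalties are given in Section 4.2 and analysed in Section 6.5. Taking constant means in Theorem 3.1 gives the exact set of attainable exponents.

**Corollary 3.1.** *Let $\alpha\ge\beta$, $0<\gamma_1\le\frac{\alpha}{2\alpha+d}$ and $0<\gamma_2\le\frac{\beta}{2\beta+d}$. Under Assumption 2.1, the rates $R_{\rm mean}=O(n^{-\gamma_1})$ and $R_{\rm prec}=O(n^{-\gamma_2})$ are attained together*

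- *by an additive estimator if and only if $2\gamma_1+\gamma_2d/\beta\le1$;*
- *by a convex estimator if and only if $\gamma_1+\gamma_2d/\beta\le1$.*

*In particular, both minimax rates are attained by an additive estimator if and only if $\alpha=\beta$, and by a convex one if and only if $\frac{\alpha}{2\alpha+d}\le\frac{2\beta}{2\beta+d}$. The last condition holds for every $\alpha$ when $\beta\ge d/2$.*

The trade-off disappears if two fits are allowed. One can take the mean from Theorem 3.3(1) with $\varepsilon=1$, and the precision from the same theorem with $\varepsilon=r_\beta$.

## 4 Illustration on specific penalties

### 4.1 The joint RKHS and kSoS estimator

The estimator of Allain and Da Veiga (2026, Proposition 4.4) is additive. Up to the factor $1/n$, its penalties on the fitted values are

$$P(u)=\inf\{\lambda^g\|g\|_{\mathcal H^g}^2:\ g(x_i)=u_i\ \forall i\},\qquad Q(u)=\inf\{\Omega(\mathcal A):\ f_{\mathcal A}(x_i)=u_i\ \forall i\},$$

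where $f_{\mathcal A}$ is the kSoS function with operator $\mathcal A$. Since $Q$ is arbitrary in Theorem 3.1(1), changing the kSoS kernel, its rank or the regularizer $\Omega$ cannot remove the trade-off.

Their estimator has no variance floor and is tuned by cross-validation. It nevertheless satisfies Equation 1, with one matrix $\mathbf K_t$ per candidate lengthscale. Take $\varepsilon=Ar_\beta$ in Theorem 3.2, for any constant $A\ge1$. For some $f\in\mathcal F$, with probability tending to one, at least one of three failures occurs:

- a fitted variance is below $1/L$;
- the precision error exceeds $Ar_\beta$;
- the mean error exceeds a constant times $r_\beta$.

This happens even when the true mean is a non-zero constant.

The table gives the best rate for the mean when the precision is learned at rate $r_\beta$, under Assumption 2.1.

| $(d,\alpha,\beta)$ | $r_\beta$ | Additive | Convex | Two fits |
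|---|---|---|---|---|
| $(1,3,1)$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-3/7}$ | $n^{-3/7}$ |
| $(1,2,1/4)$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-2/5}$ |

In the first row, an additive estimator that keeps the optimal rate $n^{-3/7}$ for the mean learns the precision at rate $n^{-1/7}$ at best.

### 4.2 Two optimal penalties

Let $j_0$ be the least integer with $2^{j_0d}\ge n^{d/(2\alpha+d)}$, and let $J\ge j_0$ be the least integer with $2^{Jd}\ge N_\varepsilon$. With $\eta_j=(2^{jd}/n)^{1/2}$, we have

$$\eta_{j_0}\asymp r_\alpha,\qquad \eta_J\asymp r_\alpha+\sqrt{N_\varepsilon/n}\le 2r_\beta,\qquad 2^{-J\beta}\le\varepsilon. \tag{2}$$

Call the dyadic cubes of side $2^{-j_0}$ *cells*. The loss is an average over cells, and we take $W$ to be an average of cell penalties. It is therefore enough to describe one cell, with $\langle\cdot,\cdot\rangle$ renormalized as an average over its design points.

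For $j_0\le j\le J$, let $\mathcal P_j$ be the space of vectors that are polynomial of degree at most $\lceil\alpha\rceil$ on each dyadic subcube of side $2^{-j}$. Define $\mathcal G_j$ in the same way with degree $2\lceil\alpha\rceil$. Put

$$\mathcal U=\mathcal P_{j_0},\qquad \mathcal C=\{h\in\mathcal P_J:\ 1/4\le h\le2\}.$$

**The additive penalty** is $0$ if $g\in\mathcal G_J$ and $f\in\mathcal C$, and $+\infty$ otherwise. It defines a sieve estimator close to those of Gendre (2008).

**The coupled penalty** is needed only when $\alpha>\beta$. Let $\Delta_j$ be the orthogonal projection onto $\mathcal P_j\ominus\mathcal P_{j-1}$, with $\mathcal P_{j_0-1}=\{0\}$. For a large constant $A$, set

$$a=A(r_\alpha+\eta_J^2),\qquad B(h)=\sum_{j=j_0}^Jb_j\|\Delta_jh\|^2,\qquad b_{j_0}=\varepsilon,\quad b_j=\frac{\varepsilon\,2^{j\beta}}{J-j+1}\ \ (j>j_0).$$

For $f\in\mathcal C$, define

$$W(g,f)=\min\Big\{a\|u_0\|^2+B(f)+\sum_{k\ge1}\big(a\|u_k\|^2+B(h_k)\big):\ g=u_0f+\sum_{k\ge1}u_kh_k\Big\}, \tag{3}$$

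over finite families $u_k\in\mathcal U$ and $h_k\in\mathcal P_J$. Set $W=+\infty$ if $f\notin\mathcal C$ or if no such family exists.

This penalty is the value of a semi-definite program. Let $\phi$ and $\psi$ be orthonormal bases of $(\mathcal U,a\|\cdot\|^2)$ and $(\mathcal P_J,B)$. Then $W(g,f)$ is the minimum of $\operatorname{Tr}\mathbf Z-1$ subject to

$$\mathbf Z=\begin{pmatrix}1&z_1^\top&z_2^\top\\ z_1&\mathbf Z_{11}&\mathbf Z_{12}\\ z_2&\mathbf Z_{12}^\top&\mathbf Z_{22}\end{pmatrix}\succeq0,\qquad g(x_i)=\phi(x_i)^\top\mathbf Z_{12}\psi(x_i),\qquad f(x_i)=\psi(x_i)^\top z_2 .$$

Indeed, by the Schur complement, such a matrix is the outer product of its first column plus rank-one PSD terms whose first row vanishes. These terms give the pairs $(u_k,h_k)$. Hence $W$ is convex and lower semi-continuous, and the minimum in Equation 3 is attained. The lifting of a bilinear model and its trace penalty are standard devices (Recht et al. 2010; Ahmed et al. 2014).

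The loss is strictly convex, and it is coercive when $f$ is restricted to $\mathcal C$. Both penalties thus give a unique minimizer, which is continuous in $y$.

## 5 Conclusion

Giving each natural parameter its own space does not let a joint fit exploit a mean that is smoother than the variance. The cost of resolving $N$ precision parameters is a mean error of order $\sqrt{N/n}$ for additive penalties. Coupling the parameters reduces this cost to $N/n$, and no convex penalty does better. The case $\alpha<\beta$, random designs and adaptation of the coupled penalty to unknown smoothness are not treated here.

## 6 Proofs

### 6.1 Notations

Constants $c,C>0$ may change from line to line and never depend on $n$ or $\varepsilon$. We write $|\cdot|$ for the Euclidean norm. We use three standard Gaussian facts.

- If $T\sim\mathcal N(0,\sigma^2)$, $V$ is locally absolutely continuous and $\mathbb E|V'(T)|<\infty$, then $\mathbb E[TV(T)]=\sigma^2\mathbb EV'(T)$ (Stein 1981).
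- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ (Boucheron et al. 2013, Chapter 5).
- On polynomials of bounded degree in Gaussian variables, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants independent of the number of variables (Janson 1997, Chapter 5).

The lower bounds use the usual family of bumps (Tsybakov 2009). Let $w=\mu_0$ in Theorems 3.1(1) and 3.2, and let $w=\mu_1-\mu_0$ in Theorem 3.1(2). Changing the signs of $y$, $g$ and the means preserves all our hypotheses. We may therefore fix a dyadic cube $I$ on which $w$ is bounded below by a positive constant.

Fix a smooth $h:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For $N$ a power of $2^d$, split $I$ into equal dyadic cubes $I_1,\dots,I_N$, and let $h_j$ be $h$ rescaled to $I_j$. For a small constant $c_0\le1/4$ and $\delta=c_0N^{-\beta/d}$,

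$$1+\delta\sum_js_jh_j\in\mathcal F\qquad\text{for all }s\in[-1,1]^N .$$

Let $\theta>0$ be a small constant, to be chosen later, and take the largest $N$ with $\varepsilon\le\theta\delta$. It exists, and exceeds any given constant, once $\varepsilon$ is small enough. Moreover, $N\asymp\theta^{d/\beta}N_\varepsilon$.

For small $\theta$, each $I_j$ contains $n\operatorname{vol}(I)/N\ge1$ design points, and $h_j=1$ on a fraction at least $2^{-d}$ of them. The number $\eta=1/|h_j|$ does not depend on $j$. Since $\sqrt{N_\varepsilon/n}\le\varepsilon$, a small $\theta$ gives

$$\eta\asymp\sqrt{N/n},\qquad\eta\le\delta,\qquad\varepsilon\le\theta\delta. \tag{4}$$

The implied constants do not depend on $\theta$. The same is true of the constants in Lemma 6.2 below.

### 6.2 Reflection and coupling

The first lemma says that an estimator with an accurate mean cannot correlate its precision with the noise. It uses no convexity.

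**Lemma 6.1.** *Consider any penalized estimator satisfying Assumption 2.1. Fix all coordinates of $y$ except $y_i=m+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$. Then*

$$|\mathbb E[\xi\hat f_i]|\le\frac L\sigma\,\mathbb E\big[(1+2\xi^2)|\hat\mu_i-m|\big].$$

*Proof.* We may assume that the right-hand side is finite. When $y_i=m+t$, let $V(t)$ be $n$ times the optimal value, and write $p(t)=\hat f_i$ and $e(t)=\hat\mu_i-m$. Using the solution at $t$ as a competitor at $s$ gives

$$V(s)\le V(t)+p(t)\big[(s-e(t))^2-(t-e(t))^2\big],$$

with equality at $s=t$. Thus $V(s)-Ls^2$ is a finite infimum of concave functions. It follows that $V$ is locally Lipschitz, and that $V'(t)=2p(t)(t-e(t))$ almost everywhere.

Taking $s=-t$, and then exchanging $t$ and $-t$, gives

$$|V(t)-V(-t)|\le4L|t|\big(|e(t)|+|e(-t)|\big).$$

With $T=\sigma\xi$, Stein's identity and symmetry yield

$$\sigma^2|\mathbb EV'(T)|=\tfrac12\big|\mathbb E[T(V(T)-V(-T))]\big|\le4L\,\mathbb E[T^2|e(T)|].$$

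Hence $|\mathbb E[p(T)(T-e(T))]|\le2L\,\mathbb E[\xi^2|e(T)|]$, and the claim follows from $p\le L$. □

We now draw the precision at random. Let $\omega\sim\mathcal N(0,\mathbf I_N)$ be independent of $\xi$, and put

$$f=1+\delta\sum_j\sin(\omega_j)h_j,\qquad\sigma=f^{-1/2},\qquad\zeta=\sigma\xi,\qquad z_j=\eta\sum_ih_j(x_i)\xi_i .$$

The $z_j$ are independent standard Gaussian variables. For an orthogonal $2\times2$ matrix $O$, define

$$(\omega_j',z_j')^\top=O(\omega_j,z_j)^\top,\qquad\xi'=\xi+\eta\sum_j(z_j'-z_j)h_j .$$

Then $(\omega',\xi')$ has the same law as $(\omega,\xi)$, and applying this construction to it with $O^\top$ returns $(\omega,\xi)$. Define $f',\sigma',\zeta'$ from $(\omega',\xi')$, and let $\tau=\|O-\mathbf I_2\|_{\rm op}$.

**Lemma 6.2.** *Apply a penalized estimator satisfying Assumption 2.1 to $y=m+\zeta$, for a fixed vector $m$. Suppose that $\mathbb E\|\hat\mu-m\|^2\le\varepsilon_1^2$ and $\mathbb E\|\hat f-f\|^2\le\varepsilon^2$. Then, for some $\Gamma\ge c$,*

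$$\mathbb E\|\zeta'-\zeta\|^2+\mathbb E\|\zeta'^2-\zeta^2\|^2\le C\tau^2\delta^2, \tag{5}$$

$$|\mathbb E\langle w\zeta,\hat f\rangle|\le C\varepsilon_1, \tag{6}$$

$$\big|\mathbb E\langle w(\zeta'-\zeta),\hat f\rangle-O_{21}\Gamma\eta\delta\big|\le C\tau(\delta\varepsilon_1+\eta\varepsilon). \tag{7}$$

*Proof.* Write $e=\hat\mu-m$. Outside $I$ we have $\zeta'=\zeta$, so fix $x_i\in I_j$.

*First step: elementary bounds.* The map $t\mapsto(1+\delta h_j(x_i)\sin t)^{-1/2}$ is $\delta$-Lipschitz and stays within $\delta$ of $1$. Hence $\sigma_i'-\sigma_i=\varphi_i(\omega_j,z_j)$ for a function $\varphi_i$ which is $\tau\delta$-Lipschitz in its second argument and satisfies $|\varphi_i(u,v)|\le\tau\delta(|u|+|v|)$. Also $|\xi_i'-\xi_i|\le\tau\eta(|\omega_j|+|z_j|)$.

The decomposition

$$\zeta'-\zeta=\sigma'(\xi'-\xi)+(\sigma'-\sigma)\xi \tag{8}$$

and $\eta\le\delta$ give $\mathbb E|\zeta_i'-\zeta_i|^4\le C\tau^4\delta^4$. Equation 5 follows by Cauchy–Schwarz. Equation 6 follows from Lemma 6.1, applied conditionally on $\omega$ and $(\xi_l)_{l\ne i}$, and Cauchy–Schwarz.

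*Second step: the true precision.* We have $\mathbb E[\zeta_if_i]=0$. Moreover, $\xi_i'-\eta h_j(x_i)z_j'$ is centred and independent of $(\omega,z)$, and $z_j'$ is independent of $\omega_j'$. Since $\omega_j=O_{11}\omega_j'+O_{21}z_j'$, Stein's identity in $z_j'$ gives

$$\mathbb E[\zeta_i'f_i]=\eta\delta h_j(x_i)^2\,\mathbb E[\sigma_i'z_j'\sin\omega_j]=O_{21}\eta\delta h_j(x_i)^2\,\mathbb E[\sigma_i'\cos\omega_j].$$

The last expectation is at least $e^{-1/2}-\delta\ge1/3$. Since $\sum_j\|h_j\|^2=N/(n\eta^2)\ge c$, we obtain $\mathbb E\langle w(\zeta'-\zeta),f\rangle=O_{21}\Gamma\eta\delta$ with $\Gamma\ge c$.

*Third step: the estimation error.* It remains to bound $\mathbb E\langle w(\zeta'-\zeta),\hat f-f\rangle$. The first term of Equation 8 contributes at most $C\tau\eta\varepsilon$.

For the second term, let $z_j^{(i)}=z_j-\eta h_j(x_i)\xi_i$, which does not depend on $\xi_i$. Replacing $z_j$ by $z_j^{(i)}$ changes $\mathbb E[\varphi_i(\omega_j,z_j)\xi_i(\hat f_i-f_i)]$ by at most $\tau\delta\eta\,\mathbb E[\xi_i^2|\hat f_i-f_i|]$. After this replacement the term with $f_i$ vanishes, and the conditional form of Lemma 6.1 gives

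$$\big|\mathbb E[\varphi_i(\omega_j,z_j^{(i)})\xi_i\hat f_i]\big|\le C\tau\delta\,\mathbb E\big[(|\omega_j|+|z_j^{(i)}|)(1+\xi_i^2)|e_i|\big]\le C\tau\delta(\mathbb Ee_i^2)^{1/2}.$$

Averaging over $i$ proves Equation 7. □

### 6.3 Lower bounds for general penalties

Let $\varepsilon_1$ be the mean risk in Theorem 3.1, which we may assume finite. The random precision belongs to $\mathcal F$, so Lemma 6.2 applies to each dataset below. Primes denote quantities computed from $y'$, and $e,e'$ are the errors of the two fitted means.

**Proof of Theorem 3.1(1).** Let $O$ exchange the two coordinates, so that $O=O^\top$ and $O_{21}=1$. Take $y=\mu_0+\zeta$ and $y'=\mu_0+\zeta'$.

For fixed $\hat f$, the vector $\hat g$ solves a convex problem, so $2(y-\hat\mu)\in\partial P(\hat g)$. Since $\hat g=\mu_0\hat f+\hat fe$, monotonicity of $\partial P$ gives

$$0\le\big\langle(\zeta-\zeta')-(e-e'),\ \mu_0(\hat f-\hat f')+\hat fe-\hat f'e'\big\rangle .$$

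We have $\hat f,\hat f'\le L$ and $\mathbb E\|\hat f-\hat f'\|^2\le C(\delta+\varepsilon)^2\le C\delta^2$. Together with Equation 5, this yields

$$\mathbb E\langle\mu_0(\zeta'-\zeta),\hat f\rangle+\mathbb E\langle\mu_0(\zeta-\zeta'),\hat f'\rangle\le C(\delta\varepsilon_1+\varepsilon_1^2).$$

Applying Equation 7 to both terms on the left, we get

$$\eta\delta\le C(\delta\varepsilon_1+\varepsilon_1^2+\eta\varepsilon).$$

For small $\theta$, Equation 4 lets us absorb the last term. As $\eta\le\delta$, we conclude that $\varepsilon_1\ge c\eta\ge c'\sqrt{N_\varepsilon/n}$. □

**Proof of Theorem 3.1(2).** For $s\in(0,1]$, take

$$O=\begin{pmatrix}\sqrt{1-s^2}&s\\-s&\sqrt{1-s^2}\end{pmatrix},\qquad y=\mu_0+\zeta,\qquad y'=\mu_1+\zeta',$$

so that $\tau\le2s$. Write $\rho=y-\hat\mu=\zeta-e$ and $\rho'=\zeta'-e'$.

The gradient of $\mathcal L_y$ at $(\hat g,\hat f)$ is $(-2\rho,\ y^2-\hat\mu^2-1/\hat f)$, and its opposite belongs to $\partial W(\hat g,\hat f)$. Expanding the subgradient inequality gives

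$$2\langle\rho,\hat f'(\hat\mu'-\hat\mu)\rangle-\langle\rho^2-1/\hat f,\ \hat f'-\hat f\rangle\le W(\hat g',\hat f')-W(\hat g,\hat f).$$

Add the same inequality with the two datasets exchanged. Since $\langle1/\hat f-1/\hat f',\hat f'-\hat f\rangle\ge L^{-2}\|\hat f'-\hat f\|^2$, we obtain

$$2\langle\rho\hat f'-\rho'\hat f,\ w+e'-e\rangle\le\langle\rho^2-\rho'^2,\ \hat f'-\hat f\rangle-L^{-2}\|\hat f'-\hat f\|^2 .$$

Substitute $\rho=\zeta-e$ and $\rho'=\zeta'-e'$. The terms containing $e$ or $e'$ have expectation at most $C(\varepsilon_1+\varepsilon_1^2)$ in absolute value. The remaining part of the right-hand side is at most $\frac{L^2}4\|\zeta^2-\zeta'^2\|^2$. By Equation 5,

$$\mathbb E\langle w\zeta,\hat f'\rangle-\mathbb E\langle w\zeta',\hat f\rangle\le C(s^2\delta^2+\varepsilon_1+\varepsilon_1^2).$$

Apply Equations 6 and 7 to the second term with $O_{21}=-s$, and to the first with $(O^\top)_{21}=s$. The two main terms add up, so

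$$s\eta\delta\le C(s^2\delta^2+s\eta\varepsilon+\varepsilon_1+\varepsilon_1^2).$$

A small $\theta$ absorbs $s\eta\varepsilon$. Choosing $s=c_1\eta/\delta$ with a small constant $c_1\le1$ absorbs $s^2\delta^2$. We are left with $\eta^2\le C(\varepsilon_1+\varepsilon_1^2)$, and hence $\varepsilon_1\ge c\eta^2\ge c'N_\varepsilon/n$. □

### 6.4 Lower bound under data-driven tuning

We prove Theorem 3.2. Put $k=N/2$, and let $E_t$ be spanned by $k$ leading eigenvectors of $\mathbf K_t$.

*First step: choice of $f$.* Let $g_s=\mu_0(1+\delta\sum_js_jh_j)$ for $s\in[-1,1]^N$. The vectors $\mu_0h_j$ are orthogonal, with $\|\mu_0h_j\|^2\ge c/N$. The linear map defined by $(Tu)_j=\langle u,\mu_0h_j\rangle/\|\mu_0h_j\|^2$ therefore satisfies

$$|Tu|\le C\sqrt N\|u\|,\qquad T(g_s-\mu_0)=\delta s.$$

Suppose that $g_s$ is within $\kappa\delta$ of $E_t$ for the norm $\|\cdot\|$. Then $s$ is within Euclidean distance $C\kappa\sqrt N$ of a fixed affine space of dimension $k$. Such points lie in a product of two $k$-dimensional balls, of radii $\sqrt N$ and $C\kappa\sqrt N$. This product has volume at most $(C'\kappa)^{N/2}$, which is at most $e^{-N}$ for a small constant $\kappa$.

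Since $M\le e^N$ and the cube has volume $2^N$, some $g=g_s$ is farther than $\kappa\delta$ from every $E_t$. We take $f=1+\delta\sum_js_jh_j$, and write $y=\mu_0+\zeta$ and $e=\hat\mu-\mu_0$.

*Second step: one kernel and all weights.* Fix $t$ and drop it from the notation. Let $\nu$ be the $k$-th largest eigenvalue of $\mathbf K$, let $\Pi$ be the orthogonal projection onto $E$, and put $g^\perp=g-\Pi g$. We claim that, with probability at least $1-Ce^{-ck}$, every solution of Equation 1 for this kernel satisfies

$$|e|\le\sqrt k/4\quad\Longrightarrow\quad|g^\perp|\le6|\hat g-g|. \tag{9}$$

If $\nu=0$, then $\hat g\in E$ and the claim is clear. Otherwise, let $\Pi_0$ project onto the orthogonal complement of $\mathbf K^\dagger\Pi g$ in $E$, and put $v=g^\perp/|g^\perp|$. Note that $|\mathbf Kv|\le\nu$ and that $\Pi_0$ has rank at least $k-1$. The covariance of $\zeta$ lies between $\frac45\mathbf I_n$ and $\frac43\mathbf I_n$. Hence, with the stated probability,

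$$|\Pi_0\zeta|\ge\sqrt k/2\qquad\text{and}\qquad|v^\top\mathbf K\zeta|\le\nu\sqrt k .$$

This event does not involve $\lambda$. On it, if $|e|\le\sqrt k/4$, then

$$|\hat g-g|\ge\frac1\lambda\big|\mathbf K\big(\Pi\zeta-\Pi e-\lambda\mathbf K^\dagger\Pi g\big)\big|\ge\frac\nu\lambda\big(|\Pi_0\zeta|-|e|\big)\ge\frac{\nu\sqrt k}{4\lambda}.$$

Therefore

$$|g^\perp|=v^\top(g-\hat g)+\frac1\lambda v^\top\mathbf K(\zeta-e)\le|\hat g-g|+\frac{5\nu\sqrt k}{4\lambda}\le6|\hat g-g|,$$

which proves the claim.

*Third step: conclusion.* If the constant $c$ of the theorem is small enough, a union bound gives Equation 9 for all $t$ with probability at least $1-e^{-cN_\varepsilon}$.

Suppose that $\|e\|\le c\sqrt{N_\varepsilon/n}$ and $\|\hat f-f\|\le\varepsilon$. Then $|e|\le\sqrt k/4$, so $\|\hat g-g\|\ge\kappa\delta/6$. On the other hand, $\hat g-g=\hat fe+\mu_0(\hat f-f)$ has norm at most $(L+\|\mu_0\|_\infty)\theta\delta$. These bounds are incompatible for small $\theta$. □

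### 6.5 Upper bounds

We prove Theorem 3.3 on one cell, with the notations of Section 4.2. Averaging the squared risks over cells then gives the result. Throughout, $n$ is large. For the additive penalty, we set $a=0$ and $B=0$. When $\alpha=\beta$, the second statement follows from the first by Equation 2, so we assume $\alpha>\beta$ for the coupled penalty.

Taylor's formula gives $\mu_*\in\mathcal U$ and $f_j\in\mathcal P_j$ such that

$$\|\mu-\mu_*\|_\infty\le Cr_\alpha,\qquad\|f-f_j\|_\infty\le C2^{-j\beta}.$$

In particular, $\|\mu_*\|_\infty\le2$ and $f_J\in\mathcal C$. Equivalence of norms on polynomials gives $\|u\|_\infty\le C\|u\|$ for $u\in\mathcal U$.

Let $\Pi_j$ be the orthogonal projection onto $\mathcal G_j$, and put

$$\rho=y-\mu_*,\qquad e=\hat\mu-\mu_*,\qquad X=\|\Pi_J\rho\|+\|\Pi_J(\rho^2-1/f)\|+a .$$

Both $\rho$ and $\rho^2-1/f$ have independent coordinates, with bounded variances and means of size $O(r_\alpha)$. The dimension of $\mathcal G_j$, divided by the number of points in the cell, is at most $C\eta_j^2$. Also $a\le C\eta_J$. By equivalence of Gaussian moments, for every $q\ge1$,

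$$\mathbb E\|\Pi_j\rho\|^2\le C\eta_j^2,\qquad(\mathbb EX^q)^{1/q}\le C_q\eta_J. \tag{10}$$

For the coupled penalty, we have $b_j\ge\varepsilon$ because $2^{j_0\beta}\ge J+1$. Equation 2 and $\alpha>\beta$ also give $a/\varepsilon\le Cn^{-\gamma}$ for some $\gamma>0$.

*First step: a basic inequality.* For the coupled penalty, take an optimal family in Equation 3 at $(\hat g,\hat f)$, and put

$$\chi=\sum_{k\ge1}u_kh_k,\qquad S=\sum_{k\ge1}\big(a\|u_k\|^2+B(h_k)\big).$$

Since $B(h)\ge\varepsilon\|h\|^2$, we have $\|\chi\|\le CS/\sqrt{a\varepsilon}$. The identity $\hat fe=(u_0-\mu_*)\hat f+\chi$ then gives

$$\|u_0-\mu_*\|\le\|e\|+CS/\sqrt{a\varepsilon}. \tag{11}$$

Consequently,

$$a(\|\mu_*\|^2-\|u_0\|^2)\le4a\|u_0-\mu_*\|\le4a\|e\|+S/4 .$$

For $h\in\mathcal C$, we have $W(\mu_*h,h)\le a\|\mu_*\|^2+B(h)$, and so

$$W(\mu_*h,h)-W(\hat g,\hat f)\le4a\|e\|-\tfrac34S+B(h)-B(\hat f).$$

This inequality also holds for the additive penalty, with $S=0$.

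Define $\Lambda(h)=\langle1,h/f-\log h\rangle+B(h)$. We compare the objective at $(\hat g,\hat f)$ and at $(\mu_*h,h)$, using $y-\hat\mu=\rho-e$ and $\hat f\ge1/4$. For all $h\in\mathcal C$, this gives

$$\tfrac14\|e\|^2+\tfrac34S+\Lambda(\hat f)-\Lambda(h)\le2\langle\rho,\hat fe\rangle-\langle\rho^2-1/f,\hat f-h\rangle+4a\|e\|. \tag{12}$$

*Second step: the precision.* The function $\Lambda$ is $\frac14$-strongly convex on $\mathcal C$. Let $f_\circ$ be its minimizer there, which is deterministic. Strong convexity gives $\|f_\circ-f_J\|\le4\|\nabla\Lambda(f_J)\|$, where

$$\nabla\Lambda(f_J)=\frac1f-\frac1{f_J}+2\sum_jb_j\Delta_jf_J ,$$

and the sum is absent in the additive case. For $j>j_0$, we have $\|\Delta_jf_J\|\le\|f_J-f_{j-1}\|\le C2^{-j\beta}$. By orthogonality, the squared norm of the sum is at most $C\varepsilon^2\big(1+\sum_j(J-j+1)^{-2}\big)$. Hence $\|f_\circ-f\|\le C\varepsilon$.

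Now take $h=f_\circ$ in Equation 12. We have $\Lambda(\hat f)-\Lambda(f_\circ)\ge\frac18\|\hat f-f_\circ\|^2$. Both $\hat fe=\hat g-\mu_*\hat f$ and $\hat f-f_\circ$ belong to $\mathcal G_J$. It follows that

$$\|e\|+\|\hat f-f_\circ\|\le CX. \tag{13}$$

With Equations 2 and 10, this proves $R_{\rm prec}\le C\varepsilon$ and $R_{\rm mean}\le C\eta_J$ for both penalties. The first statement of the theorem follows.

*Third step: the coupled penalty dominates the noise.* We first check that

$$\sum_{j=j_0}^J\frac{\eta_j^2+r_\alpha^2\log n}{b_j}\le C(r_\alpha+\eta_J^2), \tag{14}$$

with $C$ independent of $A$. The term $j=j_0$ and the logarithmic terms total at most $Cr_\alpha^2(\log n)^2/\varepsilon\le Cr_\alpha$, since $\alpha>\beta$. The other terms sum to

$$\frac1{n\varepsilon}\sum_{j_0<j\le J}2^{j(d-\beta)}(J-j+1).$$

If $\beta<d$, this is at most $C\eta_J^2\,2^{-J\beta}/\varepsilon\le C\eta_J^2$. If $\beta\ge d$, it is at most $C(\log n)^2/(nr_\beta)\le Cn^{-1/2}\le Cr_\alpha$. This proves Equation 14.

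As a function of $\xi$, the norm $\|\Pi_j\rho\|$ is $Cr_\alpha$-Lipschitz. With probability at least $1-Cn^{-2}$, we thus have $\|\Pi_j\rho\|^2\le C(\eta_j^2+r_\alpha^2\log n)$ for all $j$.

For $u\in\mathcal U$ and $h\in\mathcal P_J$, the product $u\Delta_jh$ belongs to $\mathcal G_j$. On the event above, Cauchy–Schwarz and Equation 14 give

$$|\langle\rho,uh\rangle|\le C\|u\|\sum_j\|\Pi_j\rho\|\,\|\Delta_jh\|\le C\sqrt{a/A}\,\|u\|\sqrt{B(h)}\le\tfrac18\big(a\|u\|^2+B(h)\big),$$

where we now fix $A$ large enough. In particular, $2\langle\rho,\chi\rangle\le S/4$.

*Fourth step: the mean.* Write $\hat f=f_\circ+(\hat f-f_\circ)$. By Equation 13, every $u\in\mathcal U$ satisfies

$$|\langle\rho,\hat fu\rangle|\le Y\|u\|,\qquad Y=\|\Pi_{j_0}(f_\circ\rho)\|+CX^2 .$$

Because $f_\circ$ is deterministic and bounded, the argument for Equation 10 gives

$$(\mathbb EY^q)^{1/q}\le C_q(r_\alpha+\eta_J^2)\le C_qa .$$

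Recall that $a/\varepsilon\le Cn^{-\gamma}$. For any fixed $c_2>0$, Markov's inequality with a large $q$ shows that $Y\le c_2\sqrt{a\varepsilon}$ with probability at least $1-Cn^{-2}$.

Let $\mathcal E$ be the intersection of this event with that of the third step. On $\mathcal E$, take $h=\hat f$ in Equation 12, and use $\hat fe=(u_0-\mu_*)\hat f+\chi$ and Equation 11. We obtain

$$\tfrac14\|e\|^2+\tfrac34S\le\tfrac14S+2Y\Big(\|e\|+\frac{CS}{\sqrt{a\varepsilon}}\Big)+4a\|e\| .$$

For small $c_2$, the terms in $S$ on the right are absorbed, which leaves $\|e\|\le8Y+16a$. Outside $\mathcal E$, Equation 13 and Cauchy–Schwarz give

$$\mathbb E[\|e\|^2\mathbf 1_{\mathcal E^c}]\le C(\mathbb EX^4)^{1/2}n^{-1}\le Cr_\alpha^2 .$$

Hence $\mathbb E\|\hat\mu-\mu\|^2\le Ca^2$. Since $a\asymp r_\alpha+N_\varepsilon/n$, the second statement follows. □
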